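# A Wave-Packet Proof of Universal Approximation in Quantum-Enhanced Feature Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum feature map turns a classical input into a quantum state, and linear combinations of expectation values in that state form a learning model. Goto, Tran, and Nakajima showed that a product of single-qubit rotations, read out by Pauli-$Z$ strings, approximates every continuous function on $[0,1]^d$, with error $O(d^{3/2}/N)$ on $N$ qubits for Lipschitz targets. Their proof rests on the Stone–Weierstrass theorem and a multivariate Jackson theorem. We derive both statements, without any approximation theorem, from one finite calculation: a plane wave with a tent-shaped envelope is nearly an eigenvector of a tridiagonal matrix. The calculation also gives an explicit approximator at this rate, which their work left open.

---

Many quantum machine learning models encode an input in a fixed circuit and train only the readout [1,2]. A basic question is whether such a model has the universal approximation property (UAP), and how many qubits a given accuracy requires. Goto, Tran, and Nakajima [3] addressed both points for a product circuit, which they call the *parallel scenario*. Their main theorem is the UAP of this circuit [3, Result 1], made quantitative in [3, Result 4].

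Their proof consists of three arguments. An induction on polynomial degree and the Stone–Weierstrass theorem give the UAP. Tail estimates for Bernstein polynomials give an explicit approximator with error $O(d^{7/6}N^{-1/3})$. The Jackson theorem of Newman and Shapiro [4], quoted without proof, is used for the error $O(d^{3/2}N^{-1})$.

Known methods can shorten parts of this. Bernstein's coin-tossing argument [5], recently applied to the same product state in Ref. [6], gives the UAP quickly, but its Lipschitz rate is only $N^{-1/2}$. The standard route to $N^{-1}$ lifts the target to a periodic function, convolves it with a Jackson or Fejér–Korovkin kernel, estimates the kernel's moment integrals, and returns to algebraic polynomials [7–9]. Recent treatments also use convolution [10–12]. Drucker and de Wolf [13] instead replaced Bernstein's coins by quantum counting. Their one-variable proof needs phase estimation, tail bounds, and a median of three runs to remove a logarithm.

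In this Letter, we replace the three arguments of Ref. [3] by one short lemma. We keep the idea of Refs. [5,13], which is to average the target over a random estimate of the input. Our estimate is the energy of a wave packet on a finite chain. Its mean squared error is the squared length of a residual vector, and the entries of that vector can be bounded by inspection. The proof of the main theorem needs no integrals, periodic extension, or tail estimates.

***Quantum feature framework.—*** We use the model of Ref. [3] unchanged. Let $\mathcal X=[0,1]^d$ and $N\ge d$. For $1\le q\le N$, let $[q]\in\{1,\dots,d\}$ be congruent to $q$ modulo $d$. The feature state is

$$
|\Psi(\boldsymbol x)\rangle=\bigotimes_{q=1}^N e^{-i\arccos(\sqrt{x_{[q]}})Y}|0\rangle
=\bigotimes_{q=1}^N\Big(\sqrt{x_{[q]}}\,|0\rangle+\sqrt{1-x_{[q]}}\,|1\rangle\Big).
$$

For $\boldsymbol\alpha\in\{0,1\}^N$, the observable $Z^{\alpha_1}\otimes\cdots\otimes Z^{\alpha_N}$ has expectation value

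$$
\psi_{\boldsymbol\alpha}(\boldsymbol x)=\prod_{q=1}^N(2x_{[q]}-1)^{\alpha_q}.
$$

An *output function* is a real linear combination $\sum_{\boldsymbol\alpha}w_{\boldsymbol\alpha}\psi_{\boldsymbol\alpha}$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the supremum norm.

Put $n=\lfloor N/d\rfloor$. Each coordinate is loaded on at least $n$ qubits, so every product $\prod_k(2x_k-1)^{a_k}$ with $0\le a_k\le n$ is one of the $\psi_{\boldsymbol\alpha}$. Expanding in the variables $2x_k-1$, we see that *every real polynomial of degree at most $n$ in each variable is an output function*.

***Parallel scenario.—*** Put $m=n+2$. Define a real symmetric matrix $H$, acting on vectors $(u_1,\dots,u_{m-1})$, by

$$
(Hu)_r=\tfrac14(u_{r-1}+2u_r+u_{r+1}),\qquad u_0=u_m=0. \tag{1}
$$

By the addition formula for the sine, $(\sin(\pi jr/m))_r$ is an eigenvector with eigenvalue

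$$
t_j=\cos^2\frac{\pi j}{2m}\in[0,1],\qquad j=1,\dots,m-1.
$$

These eigenvalues are distinct, so the normalized eigenvectors $e_j$ form a real orthonormal basis.

Write $x\in[0,1]$ as $x=(1+\cos\theta)/2$ with $\theta\in[0,\pi]$. Define a wave packet $u$ with tent-shaped envelope $v$, and its energy distribution, by

$$
v_r=\min(r,m-r),\qquad u_r=v_re^{ir\theta},\qquad
p_j(x)=\frac{|\langle e_j,u\rangle|^2}{\|v\|^2}. \tag{2}
$$

The approximator of $g:\mathcal X\to\mathbb R$ is

$$
f_N(\boldsymbol x)=\sum_{j_1,\dots,j_d=1}^{m-1}g(t_{j_1},\dots,t_{j_d})\,p_{j_1}(x_1)\cdots p_{j_d}(x_d). \tag{3}
$$

The packet serves only to compute the output weights and is never prepared on the device.

On an infinite chain, the plane wave $e^{ir\theta}$ would have energy exactly $x$. The tent has slope at most $1$ and height about $m/2$, so it disturbs the eigenvalue equation by a relative amount $O(1/m)$. Section I of the Supplementary Material makes this precise and proves the following.

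**Result 1 (UAP in the parallel scenario).** *The function $f_N$ is an output function. If $\eta,L\ge0$ satisfy*

$$
|g(\boldsymbol y)-g(\boldsymbol x)|\le\eta+L\|\boldsymbol y-\boldsymbol x\|\quad\text{for all }\boldsymbol x,\boldsymbol y\in\mathcal X, \tag{4}
$$

*then*

$$
\|f_N-g\|_\infty\le\eta+\sqrt3\,L\,\frac{d^{3/2}}{N}. \tag{5}
$$

*In particular, for every continuous $g$ and every $\varepsilon>0$, there are $N$ and real weights with $\|\sum_{\boldsymbol\alpha}w_{\boldsymbol\alpha}\psi_{\boldsymbol\alpha}-g\|_\infty<\varepsilon$.*

Only $(n+1)^d$ observables are used. If $p_j(x)=\sum_{a=0}^nc_{ja}(2x-1)^a$, the weight of $\prod_k(2x_k-1)^{a_k}$ is

$$
\sum_{j_1,\dots,j_d}g(t_{j_1},\dots,t_{j_d})\prod_{k=1}^d c_{j_ka_k}.
$$

Classification follows as in Ref. [3]. Take finitely many disjoint nonempty closed regions $\mathcal K_\ell\subset\mathcal X$ with distinct real labels $b_\ell$, and let $\rho>0$ be the least distance between two regions. The continuous function $\sum_\ell b_\ell\max\{0,1-\operatorname{dist}(\boldsymbol x,\mathcal K_\ell)/\rho\}$ equals $b_\ell$ on $\mathcal K_\ell$. Any approximator whose error is below half the smallest gap between labels separates the regions.

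***Sequential scenario.—*** Reference [3] also considers a single qubit on which $e^{-\pi i\vartheta(\boldsymbol x)Y}$ acts $\ell$ times, starting from $|0\rangle$. The expectation value of $Z$ is then $\cos(2\pi\ell\vartheta(\boldsymbol x))$. The UAP of this model [3, Result 3] follows from our Result 1 by Weyl's classical averaging argument [14], recalled in Section II of the Supplementary Material.

**Result 2 (UAP in the sequential scenario).** *Suppose that $1,\vartheta(\boldsymbol x_1),\dots,\vartheta(\boldsymbol x_M)$ are linearly independent over $\mathbb Q$. For every real function $g$ on $\{\boldsymbol x_1,\dots,\boldsymbol x_M\}$ and every $\varepsilon>0$, there are $\ell\in\mathbb N$ and $w\in\mathbb R$ with $|w\cos(2\pi\ell\vartheta(\boldsymbol x_k))-g(\boldsymbol x_k)|<\varepsilon$ for all $k$.*

The remaining model [3, Result 2] computes a classical activation function in advance and inherits its UAP from classical networks. We do not revisit it.

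***Approximation rate.—*** We return to the parallel scenario. Let $\omega(\delta)=\sup_{\|\boldsymbol x-\boldsymbol y\|\le\delta}|g(\boldsymbol x)-g(\boldsymbol y)|$. Suitable choices of $\eta$ and $L$ in Eq. (4) give the following.

**Result 3 (Approximation rate).** *For every continuous $g$ on $[0,1]^d$ and every $N\ge d$,*

$$
\|f_N-g\|_\infty\le(1+\sqrt3)\,\omega(d^{3/2}/N).
$$

*If $g$ is $L$-Lipschitz in the Euclidean norm, then*

$$
\|f_N-g\|_\infty\le\sqrt3\,L\,d^{3/2}N^{-1}\le\sqrt3\,L\,d^{7/6}N^{-1/3}.
$$

Thus one explicit function achieves both rates of [3, Result 4], as well as the Jackson-type bound for continuous targets in the supplement of that paper.

The construction also closes a gap in that supplement, where an arbitrary polynomial of degree at most $N$ is treated as an output function. For $d\ge2$ this fails for $x_1^N$, because $x_1$ is loaded on only $\lceil N/d\rceil$ qubits. Equation (3) respects the degree limit in each variable.

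The ingredients of Eq. (2) have classical precedents. Cut-off plane waves are the usual Weyl sequences of spectral theory, and tapered envelopes are standard in phase estimation [15]. For even $m$, the function $|\sum_rv_re^{ir\theta}|^2$ is Jackson's kernel up to normalization [7], so the $p_j$ are discrete relatives of that kernel. Squared windowed sums and their products over coordinates appear in Ref. [9]. Positive sampling operators of Jackson order are known from work on Butzer's problem [16].

Our contribution is the proof, in which positivity, normalization, degree, and mean squared error are all read off from one eigenvector expansion. For the UAP without a rate, Bernstein's argument is comparably short. The gain is that an argument of that size now proves the full quantitative theorem.

***Conclusion.—*** The UAP of the parallel feature map and both of its stated rates follow from one estimate on a tent-shaped wave packet. The proof uses finite sums, an orthonormal basis, and uniform continuity. It gives the output weights directly from $(n+1)^d$ samples of the target. As in Ref. [3], the results concern exact expectation values and do not bound the number of measurement shots.

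---

# Supplementary Material

## I. Proof of Result 1

We first treat one variable.

**Lemma S1.** *The functions $p_j$ in Eq. (2) are real polynomials of degree at most $n$. For $x\in[0,1]$, they satisfy*

$$
p_j(x)\ge0,\qquad\sum_jp_j(x)=1,\qquad\sum_jp_j(x)(t_j-x)^2\le\frac3{m^2}.
$$

*Proof.—* The $p_j$ are nonnegative by definition. They sum to $1$ because the $e_j$ form an orthonormal basis and $\|u\|=\|v\|$.

Since $e_j$ and $v$ are real,

$$
|\langle e_j,u\rangle|^2=\sum_{r,s=1}^{m-1}e_j(r)\,e_j(s)\,v_rv_s\cos((r-s)\theta).
$$

Here $|r-s|\le n$. The recursion $\cos(\ell+1)\theta=2\cos\theta\cos\ell\theta-\cos(\ell-1)\theta$ shows that $\cos\ell\theta$ is a polynomial of degree $\ell$ in $\cos\theta=2x-1$. This proves the degree bound.

Substituting $x=(e^{-i\theta}+2+e^{i\theta})/4$ and using Eq. (1), with $v_0=v_m=0$, gives

$$
(Hu-xu)_r=\tfrac14\Big[(v_{r-1}-v_r)e^{i(r-1)\theta}+(v_{r+1}-v_r)e^{i(r+1)\theta}\Big].
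$$

Neighboring values of $v$ differ by at most $1$, so each of these $m-1$ entries has modulus at most $1/2$. By the formula for a sum of squares, $\|v\|^2$ equals $m(m^2-1)/12$ for odd $m$ and $m(m^2+2)/12$ for even $m$. Expanding $Hu-xu$ in the basis $e_j$, we obtain

$$
\sum_jp_j(x)(t_j-x)^2=\frac{\|Hu-xu\|^2}{\|v\|^2}
\le\frac{(m-1)/4}{m(m^2-1)/12}\le\frac3{m^2}.\qquad\square
$$

We now prove Result 1. By the lemma, $f_N$ has degree at most $n$ in each variable, so it is an output function.

Fix $\boldsymbol x\in\mathcal X$. Let $\boldsymbol T$ be a random point with independent coordinates, where $T_k=t_j$ with probability $p_j(x_k)$. Then $f_N(\boldsymbol x)=\mathbb E\,g(\boldsymbol T)$, and the lemma gives $\mathbb E\|\boldsymbol T-\boldsymbol x\|^2\le3d/m^2$. By Eq. (4) and the Cauchy–Schwarz inequality,

$$
|f_N(\boldsymbol x)-g(\boldsymbol x)|\le\eta+L\,\mathbb E\|\boldsymbol T-\boldsymbol x\|\le\eta+\frac{L\sqrt{3d}}{m}.
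$$

Since $m>N/d$, Eq. (5) follows.

Finally, let $g$ be continuous and $\varepsilon>0$. By uniform continuity, there is $\delta>0$ with $|g(\boldsymbol y)-g(\boldsymbol x)|\le\varepsilon/2$ whenever $\|\boldsymbol y-\boldsymbol x\|\le\delta$. Hence Eq. (4) holds with $\eta=\varepsilon/2$ and $L=2\|g\|_\infty/\delta$. The right side of Eq. (5) is then below $\varepsilon$ for all large $N$. $\square$

*Other compact input sets.—* After rescaling, any nonempty compact input set $\mathcal X$ lies in $[0,1]^d$. In Eq. (3), evaluate $g$ at a point $\boldsymbol t^*\in\mathcal X$ nearest to each grid point $\boldsymbol t$. For $\boldsymbol x\in\mathcal X$ we have $\|\boldsymbol t^*-\boldsymbol x\|\le2\|\boldsymbol t-\boldsymbol x\|$. The same proof therefore gives Eq. (5) with $2L$ in place of $L$, and hence the UAP on $\mathcal X$.

## II. Proof of Result 2

*Proof.—* Put $\boldsymbol\vartheta=(\vartheta(\boldsymbol x_k))_{k=1}^M$ and $w=1+\max_k|g(\boldsymbol x_k)|$. On $[0,1]^M$, define

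$$
h(\boldsymbol y)=\max\Big\{0,\ \varepsilon-\max_k|w(2y_k-1)-g(\boldsymbol x_k)|\Big\},
$$

and let $F(\boldsymbol s)=h(\cos^2\pi s_1,\dots,\cos^2\pi s_M)$. It suffices to find $\ell$ with $F(\ell\boldsymbol\vartheta)>0$.

Consider the identity

$$
\lim_{R\to\infty}\frac1R\sum_{\ell=1}^RG(\ell\boldsymbol\vartheta)=\int_{[0,1]^M}G(\boldsymbol s)\,d\boldsymbol s. \tag{S1}
$$

It holds for constants. For $G(\boldsymbol s)=e^{2\pi i\boldsymbol a\cdot\boldsymbol s}$ with $\boldsymbol a\in\mathbb Z^M\setminus\{0\}$, linear independence gives $\boldsymbol a\cdot\boldsymbol\vartheta\notin\mathbb Z$. The geometric sums are then bounded, and both sides vanish. Thus Eq. (S1) holds for trigonometric polynomials, and hence for their uniform limits.

By Result 1 in dimension $M$, the function $h$ is a uniform limit of polynomials. So $F$ is a uniform limit of trigonometric polynomials and satisfies Eq. (S1). It is continuous and nonnegative, and it attains the value $\varepsilon$ on $[0,1]^M$. Its integral is therefore positive, so some $F(\ell\boldsymbol\vartheta)$ is positive. $\square$

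## III. Proof of Result 3

*Proof.—* Divide the segment from $\boldsymbol x$ to $\boldsymbol y$ into $\lceil\|\boldsymbol y-\boldsymbol x\|/\delta\rceil$ pieces of length at most $\delta$. This gives Eq. (4) with $\eta=\omega(\delta)$ and $L=\omega(\delta)/\delta$. Taking $\delta=d^{3/2}/N$ in Eq. (5) proves the first bound.

For Lipschitz $g$, take $\eta=0$ in Eq. (5). The last inequality holds because $N\ge d$ implies

$$
d^{3/2}N^{-1}=d^{1/2}(d/N)\le d^{1/2}(d/N)^{1/3}\le d^{7/6}N^{-1/3}.\qquad\square
$$

## References

[1] V. Havlíček et al., Supervised learning with quantum-enhanced feature spaces, Nature **567**, 209 (2019).

[2] M. Schuld and N. Killoran, Quantum machine learning in feature Hilbert spaces, Phys. Rev. Lett. **122**, 040504 (2019).

[3] T. Goto, Q. H. Tran, and K. Nakajima, Universal approximation property of quantum machine learning models in quantum-enhanced feature spaces, Phys. Rev. Lett. **127**, 090506 (2021), arXiv:2009.00298.

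[4] D. J. Newman and H. S. Shapiro, Jackson's theorem in higher dimensions, in *On Approximation Theory* (Birkhäuser, 1964).

[5] S. N. Bernstein, Démonstration du théorème de Weierstrass fondée sur le calcul des probabilités, Commun. Soc. Math. Kharkov **13**, 1 (1912).

[6] S. V. Dzhenzher, Quantum Bernstein–Kolmogorov–Arnold approximation, arXiv:2610.41608.

[7] D. Jackson, On approximation by trigonometric sums and polynomials, Trans. Amer. Math. Soc. **13**, 491 (1912).

[8] T. J. Rivlin, *An Introduction to the Approximation of Functions* (Blaisdell, 1969).

[9] A. Weiße, G. Wellein, A. Alvermann, and H. Fehske, The kernel polynomial method, Rev. Mod. Phys. **78**, 275 (2006).

[10] C. Musco, C. Musco, L. Rosenblatt, and A. V. Singh, Sharper bounds for Chebyshev moment matching, with applications, arXiv:2408.12385.

[11] A. Neufeld, P. Schmocker, and V. K. Tran, Approximation rates of quantum neural networks for periodic functions via Jackson's inequality, arXiv:2511.16149.

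[12] R. Shah, J. Urschel, and N. West, What is Jackson's constant?, arXiv:2607.23375.

[13] A. Drucker and R. de Wolf, Uniform approximation by (quantum) polynomials, arXiv:1008.1599.

[14] H. Weyl, Über die Gleichverteilung von Zahlen mod. Eins, Math. Ann. **77**, 313 (1916).

[15] V. Bužek, R. Derka, and S. Massar, Optimal quantum clocks, Phys. Rev. Lett. **82**, 2207 (1999).

[16] I. Gavrea, H. H. Gonska, and D. P. Kacsó, A class of discretely defined positive linear operators satisfying DeVore–Gopengauz inequalities, Rev. Anal. Numér. Théor. Approx. **27**, 263 (1998).
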